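# CONVERGENCE RATES FOR PARAMETER IDENTIFICATION IN VARIATIONAL EQUATIONS AND INEQUALITIES WITH DATA IN A WEAKER NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a parameter in an elliptic variational equation or inequality when the noise is small only in a norm weaker than the energy norm. Adding a weak residual term to the energy least-squares functional gives a convex problem, for which we prove the Bregman rate $O(\delta^{2\theta/(1+\theta)})$ without a smallness condition. We assume a source condition, an interpolation inequality of order $\theta$ for the state and the adjoint state and, for inequalities, a one-sided bound on the multipliers. The underlying estimate contains the theorem of Hào, Khan, and Reich. For total variation regularization of a diffusion coefficient with $L^2$ data, an $L^2$ load and source element, and bounded state and adjoint gradients, the rate is $O(\delta^{2/3})$. On a ball, no method improves this rate uniformly when the error is the Bregman distance plus the error in the regularizer. If a quadratic term is added to the regularizer, the same is true of the Bregman distance alone. For the zero obstacle problem with a bounded load, a Lipschitz noncontact set, and a nondegenerate state, we obtain the same upper bound, and the rate $O(\delta)$ for $H^1$ data.

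**Keywords.** Bregman distance; Energy least-squares; Parameter identification; Total variation; Variational inequalities.

## 1. Introduction

Material parameters in a partial differential equation can seldom be measured directly and must be inferred from observations of the solution. A standard model is the boundary value problem

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $a$ is a conductivity, a transmissivity, or the stiffness of a membrane. If the membrane rests on a rigid support, then (1.1) becomes an obstacle problem. In either case, one seeks the coefficient $\bar a$ from a noisy version $z_\delta$ of the state $z=u(\bar a)$.

The output least-squares (OLS) method minimizes the generally nonconvex functional $\|u(a)-z_\delta\|_Z^2$, where $Z$ is the data space. The energy least-squares (ELS) method minimizes

$$a\mapsto\int_\Omega a\,|\nabla(u(a)-z_\delta)|^2, \tag{1.2}$$

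which is convex for (1.1); see Knowles [18] and, for the abstract version, Gockenbach and Khan [7]. Both are stabilized by adding $\kappa R(a)$, with $\kappa>0$ and $R$ convex. Following Burger and Osher [3], we measure the error by the Bregman distance

$$D_{R,s^*}(a,\bar a):=R(a)-R(\bar a)-\langle s^*,a-\bar a\rangle,\qquad s^*\in\partial R(\bar a).$$

The classical rates of Engl, Kunisch, and Neubauer [5] and of Resmerita and Scherzer [20] require a small source element. Hào and Quyen [11] avoided this requirement by using (1.2). Hào, Khan, and Reich extended that result to abstract variational equations in a Hilbert space $V$.

**Theorem 1.1** ([10, Theorem 3.1]). *Let $\bar a$ be an $R$-minimizing solution with $s^*=Du(\bar a)^*w\in\partial R(\bar a)$ for some $w\in V^*$, and let $\|z_\delta-z\|_V\le\delta$. For $\kappa\sim\delta$, the minimizers $a$ of the regularized ELS functional satisfy $D_{R,s^*}(a,\bar a)=O(\delta)$ and $\|u(a)-z_\delta\|_V=O(\delta)$.*

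Two limitations are pointed out in [10]. The data must lie in $V$, so in (1.1) the gradient of the state has to be measured. Moreover, variational inequalities are left open.

Several results treat $L^2$ data. Engl and Zou [6] removed the smallness condition for a heat conduction problem with an $H^1$ penalty, which excludes jumps. Ito and Jin [16] replaced it by a second-order condition. Deckelnick and Hinze [4] obtained rates for a finite element OLS method with a quadratic penalty. The estimates in [2, 17] rest on positivity conditions instead of source conditions. One can also smooth the data and then solve a convex problem, as in Hào and Quyen [12] and, for smooth coefficients and statistical noise, Wang [22]. For coefficients with jumps, however, smoothing cannot guarantee an $H^1$ error of smaller order than $\delta^{1/3}$ (see Theorem 4.1). Theorem 1.1 then yields only $O(\delta^{1/3})$.

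For variational inequalities, existence, convergence, uniqueness, and algorithms are studied in [9, 15]. We know of no counterpart of Theorem 1.1 in that setting.

This paper addresses both limitations.

- Theorem 3.1 contains Theorem 1.1. If the noise levels in $Z$ and $V$ are $\delta$ and $\eta$, it improves the bound $O(\eta)$ to $O(\delta^\theta\eta^{1-\theta})$ for adjoint states with regularity of order $\theta$. It covers variational inequalities under a condition on the multipliers.
- Theorem 3.2 needs data only in $Z$. If the state has the same regularity, it gives $O(\delta^{2\theta/(1+\theta)})$, both for a convex method and for the OLS method.
- Theorem 3.3 verifies the hypotheses for coefficients of bounded variation, in (1.1) and in the nondegenerate zero obstacle problem. For $L^2$ data, an $L^2$ source element, and bounded gradients, the rate is $O(\delta^{2/3})$.
- Section 4 gives matching lower bounds for (1.1) on a ball. It also shows that Theorem 1.1 fails for the OLS method with $L^2$ data, even for a fixed two-phase coefficient and a smooth source element.

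## 2. Optimization Formulations for Data in a Weaker Norm

Let $A$ be a nonempty, bounded, convex subset of a Banach space $B$. Let $V\subset Z$ be Hilbert spaces with $\|v\|_Z\le\|v\|_V$, and let $m\in V^*$. Let $T:B\times V\times V\to\mathbb R$ be trilinear and symmetric in its last two arguments. We assume that, for some $\alpha,\beta>0$,

$$|T(a,u,v)|\le\beta\|a\|_B\|u\|_V\|v\|_V\quad(a\in B),\qquad T(a,u,u)\ge\alpha\|u\|_V^2\quad(a\in A).$$

Let $\varphi:V\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. The direct problem is to find $u(a)\in V$ such that

$$\xi(a):=m-T(a,u(a),\cdot)\in\partial\varphi(u(a)). \tag{2.1}$$

Its unique solution is the minimizer of $\frac12T(a,v,v)+\varphi(v)-m(v)$. The case $\varphi=0$ is the equation considered in [10]. The monotonicity of $\partial\varphi$ gives

$$\alpha\|u(a)-u(b)\|_V^2\le T(b-a,u(b),u(a)-u(b)),\qquad a,b\in A. \tag{2.2}$$

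Hence $u(A)$ and $\xi(A)$ are bounded. We fix a bounded set $\Xi\subset V^*$ containing $\xi(A)$, with $\Xi=\{0\}$ if $\varphi=0$.

We work under the following assumptions.

$(\mathbb C_1)$: $R:A\to[0,\infty)$ is convex, and $B$ is continuously embedded in a Banach space $L$ in which the sets $\{a\in A: R(a)\le c\}$ are compact.

$(\mathbb C_2)$: If $a_k,a\in A$, $a_k\to a$ in $L$, and $\{u_k\}$ is bounded in $V$, then $T(a_k-a,u_k,v)\to0$ for each $v\in V$.

$(\mathbb C_3)$: There are $\theta\in[0,1]$, $\gamma>0$, and a subspace $W\subset V$ with a seminorm $|\cdot|$ such that, with $\|y\|_W:=\|y\|_V+|y|$,

$$|T(a,y,v)|\le\gamma(1+R(a))\|y\|_W\|v\|_Z^\theta\|v\|_V^{1-\theta},\qquad a\in A,\ y\in W,\ v\in V.$$

The first two assumptions follow from those of [10] and are used only for existence. The third serves to select the space $W$. For each $\theta$, the largest choice is the space $W_\theta$ on which the seminorm

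$$|y|_\theta:=\sup_{a\in A,\ v\ne0}\frac{|T(a,y,v)|}{(1+R(a))\|v\|_Z^\theta\|v\|_V^{1-\theta}}$$

is finite. If $\theta=0$ or $Z=V$, one may take $W=V$ and $|\cdot|=0$.

We treat the multiplier as a second unknown. For $\xi\in V^*$, let $u(a,\xi)$ solve the linear equation $T(a,u,\cdot)=m-\xi$, so that $u(a,\xi(a))=u(a)$. Given an approximation $\hat z\in V$ of the state, put $\ell(a,\xi):=m-\xi-T(a,\hat z,\cdot)$. The ELS functional can be written as

$$J(a,\xi):=\tfrac12T(a,u(a,\xi)-\hat z,u(a,\xi)-\hat z)=\sup_{y\in V}\big\{\langle\ell(a,\xi),y\rangle-\tfrac12T(a,y,y)\big\}.$$

We supplement it with the weak residual

$$J_W(a,\xi):=\sup_{y\in W}\big\{\langle\ell(a,\xi),y\rangle-\tfrac12T(a,y,y)-\tfrac12|y|^2\big\},$$

which satisfies $0\le J_W\le J$. For $\tau,\kappa>0$ and a nonempty, closed, bounded, convex set $\Xi_\delta\subset V^*$, we consider

$$\min_{(a,\xi)\in A\times\Xi_\delta}\ J_W(a,\xi)+\tau J(a,\xi)+\kappa R(a). \tag{2.3}$$

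We also consider the OLS problem

$$\min_{a\in A}\ \tfrac12\|u(a)-z_\delta\|_Z^2+\kappa R(a). \tag{2.4}$$

**Theorem 2.1.** *Problem (2.3) is convex, and both (2.3) and (2.4) have solutions.*

*Proof.* The functionals $J$ and $J_W$ are suprema of affine functions of $(a,\xi)$. By $(\mathbb C_2)$, these affine functions are sequentially continuous when $a$ converges in $L$ and $\xi$ converges weakly. By $(\mathbb C_1)$, $R$ is lower semicontinuous and minimizing sequences have subsequences converging in this sense. This settles (2.3). By (2.2) and $(\mathbb C_2)$, the map $u:(A,\|\cdot\|_L)\to V$ is continuous, which settles (2.4). □

In the *diffusion model*, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $V=H_0^1(\Omega)$ carries the full $H^1$ norm, $B=L^\infty(\Omega)$, and $L=L^1(\Omega)$. With $f\in L^2(\Omega)$, $0<c_1<c_2$, and $\mu\ge0$, we set

$$T(a,u,v)=\int_\Omega a\nabla u\cdot\nabla v,\qquad m(v)=\int_\Omega fv,$$

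$$A=\{a\in \mathrm{BV}(\Omega):c_1\le a\le c_2\},\qquad R(a)=\mathrm{TV}(a)+\tfrac\mu2\|a\|_{L^2}^2.$$

Here $(\mathbb C_1)$ follows from compactness in BV, and $(\mathbb C_2)$ from dominated convergence. We write $N(b):=\|b\|_{L^\infty}+\mathrm{TV}(b)$, summing over components for vector fields. We use the extension theorem for BV and the fact that $\mathrm{BV}\cap L^\infty$ is an algebra [1]. Functions in $H_0^1(G)$, $G\subset\Omega$, are extended by zero.

**Lemma 2.1.** *Consider the diffusion model with $Z=L^2(\Omega)$.*

(i) *Assumption $(\mathbb C_3)$ holds with $\theta=\frac12$, $W=\{y\in V:N(\nabla y)<\infty\}$, and $|y|=N(\nabla y)$.*

(ii) *Let $\bar a\in A$, let $G\subset\Omega$ be open with Lipschitz boundary, and let $2<q\le\infty$. If $y\in H_0^1(G)$, $\nabla y\in L^q$, and $\nabla\cdot(\bar a\nabla y)\in L^2(G)$, then $y\in W_\theta$ for $\theta=\frac12-\frac1q$.*

*Proof.* Let $b\in\mathrm{BV}\cap L^\infty$ and $0<h\le1$. Extend $b$ to $\mathrm{BV}(\mathbb R^d)$, truncate at $\pm\|b\|_{L^\infty}$, and mollify at scale $h$ to obtain $b_h$. The function $|b-b_h|+h|\nabla b_h|$ has $L^1$ norm at most $ChN(b)$ and $L^\infty$ norm at most $CN(b)$. Therefore

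$$\|b-b_h\|_{L^{1/\theta}}+h\|\nabla b_h\|_{L^{1/\theta}}\le Ch^\theta N(b). \tag{2.5}$$

(i) Apply (2.5) to the components of $b=a\nabla y$, for which $N(b)\le C(1+R(a))N(\nabla y)$. Since

$$T(a,y,v)=\int_\Omega(b-b_h)\cdot\nabla v-\int_\Omega v\,\nabla\cdot b_h,$$

we obtain, with $\theta=\frac12$,

$$|T(a,y,v)|\le CN(b)\big(h^\theta\|v\|_V+h^{\theta-1}\|v\|_Z\big). \tag{2.6}$$

Now take $h=\|v\|_Z/\|v\|_V$.

(ii) Put $b=a/\bar a$ and $\sigma=\bar a\nabla y$. Then $N(b)\le C(1+R(a))$, with $C$ depending on $\bar a$. Let $\varrho=\operatorname{dist}(\cdot,\partial G)$ and $g_h=b_h\min\{1,(\varrho/h-1)^+\}$ on $G$. Because $|G\cap\{\varrho<2h\}|\le Ch$, estimate (2.5) holds on $G$ with $g_h$ in place of $b_h$. As $g_hv\in H_0^1(G)$,

$$T(a,y,v)=\int_G(b-g_h)\,\sigma\cdot\nabla v-\int_Gv\,\sigma\cdot\nabla g_h-\int_Gg_hv\,\nabla\cdot\sigma.$$

Hölder's inequality with $\theta+\frac1q+\frac12=1$ gives (2.6) again, now with $C$ depending on $\|\sigma\|_{L^q}$ and $\|\nabla\cdot\sigma\|_{L^2(G)}$. We choose $h$ as before. □

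## 3. Improved Convergence Rates for the Inverse Problem

Fix $\bar a\in A$, and put $z=u(\bar a)$ and $\bar\xi=\xi(\bar a)$. Our source condition is the following.

$(\mathbb S_1)$: There is $p\in W$ such that $s^*:=T(\cdot,z,p)\in\partial R(\bar a)$, that is, $R(a)\ge R(\bar a)+T(a-\bar a,z,p)$ for all $a\in A$.

If $\varphi=0$, then $T(\bar a,Du(\bar a)b,\cdot)=-T(b,z,\cdot)$. Hence $T(\cdot,z,p)=Du(\bar a)^*w$ for $w=-T(\bar a,p,\cdot)$. For $W=V$, therefore, $(\mathbb S_1)$ is the source condition of Theorem 1.1. We call $p$ the adjoint state and $w$ the source element.

We estimate

$$\mathcal E(a):=D_{R,s^*}(a,\bar a)+|R(a)-R(\bar a)|.$$

The proofs use the following identity, a variant of the computation in [10, 11]. For all $a\in A$, $\xi\in V^*$, and $v\in V$,

$$\langle s^*,\bar a-a\rangle=\langle m-\xi-T(a,v,\cdot),p\rangle+T(a,p,v-z)+\langle\xi-\bar\xi,p\rangle. \tag{3.1}$$

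It follows from $T(\bar a,z,p)=\langle m-\bar\xi,p\rangle$.

Let $M\ge R(\bar a)+\|p\|_W$. In Theorems 3.1 and 3.2, $C$ depends only on $M$, the fixed setting, and the constants implicit in "$\sim$".

**Theorem 3.1.** *Assume $(\mathbb S_1)$. Let $0<\delta\le\eta\le1$ and $\varepsilon:=\delta^\theta\eta^{1-\theta}$. Suppose that*

$$\|\hat z-z\|_Z\le M\delta,\qquad\|\hat z-z\|_V\le M\eta, \tag{3.2}$$

$$\bar\xi\in\Xi_\delta,\qquad\langle\xi-\bar\xi,p\rangle\le M\varepsilon\quad\text{for all }\xi\in\Xi_\delta. \tag{3.3}$$

*Then, for $\kappa\sim\varepsilon$ and $\tau\sim(\varepsilon/\eta)^2$, every solution $(a,\xi)$ of (2.3) satisfies*

$$\mathcal E(a)\le C\delta^\theta\eta^{1-\theta},\qquad\|u(a,\xi)-z\|_V\le C\eta.$$

*Proof.* Since $u(\bar a,\bar\xi)=z$, we have $J(\bar a,\bar\xi)\le C\eta^2$. Moreover, $\langle\ell(\bar a,\bar\xi),y\rangle=T(\bar a,y,z-\hat z)$. Hence $(\mathbb C_3)$ and (3.2) give

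$$J_W(\bar a,\bar\xi)\le\sup_{y\in W}\big\{C\varepsilon\|y\|_W-\tfrac14\min\{\alpha,1\}\|y\|_W^2\big\}\le C\varepsilon^2.$$

Comparing $(a,\xi)$ with $(\bar a,\bar\xi)$, we obtain

$$J_W(a,\xi)+\tau J(a,\xi)+\kappa\big(R(a)-R(\bar a)\big)\le C\varepsilon^2. \tag{3.4}$$

In particular, $R(a)-R(\bar a)\le C\varepsilon$, so $R(a)\le C$.

Taking $y=2\kappa p$ in the definition of $J_W$ yields

$$\kappa\langle\ell(a,\xi),p\rangle\le\tfrac12J_W(a,\xi)+C\kappa^2.$$

By $(\mathbb C_3)$, $|T(a,p,\hat z-z)|\le C\varepsilon$. Thus (3.1) with $v=\hat z$, together with (3.3), gives

$$\kappa\langle s^*,\bar a-a\rangle\le\tfrac12J_W(a,\xi)+C\varepsilon^2. \tag{3.5}$$

Adding (3.4) and (3.5), we find

$$\tfrac12J_W(a,\xi)+\tau J(a,\xi)+\kappa D_{R,s^*}(a,\bar a)\le C\varepsilon^2.$$

All three terms are nonnegative. This bounds the Bregman distance. It also gives $J(a,\xi)\le C\eta^2$, and the state estimate follows from ellipticity and (3.2). Finally, $J_W(a,\xi)\le C\varepsilon^2$ and (3.5) imply $R(\bar a)-R(a)\le\langle s^*,\bar a-a\rangle\le C\varepsilon$. □

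**Remark 3.1.** For equations, (3.3) holds with $\Xi_\delta=\{0\}$. If in addition $\theta=0$, $W=V$, $|\cdot|=0$, $\hat z=z_\delta$, and $\tau=1$, then (2.3) minimizes $2J+\kappa R$. This is the problem of [10], and $\eta=\delta$ gives Theorem 1.1.

We now assume only that $z_\delta\in Z$ and $\|z_\delta-z\|_Z\le\delta\le1$. Let $\theta>0$ and

$$\nu:=\frac{2\theta}{1+\theta}.$$

Fix any $a^\circ\in A$, and define

$$\hat z:=\operatorname*{argmin}_{v\in V}\big\{\|v-z_\delta\|_Z^2+\delta^{2/(1+\theta)}T(a^\circ,v,v)\big\}, \tag{3.6}$$

$$\Xi_\delta:=\overline{\operatorname{conv}}\,\big\{\xi\in\Xi\cap\partial\varphi(v):v\in V,\ \|v-z_\delta\|_Z\le\delta\big\}. \tag{3.7}$$

The next condition holds automatically for equations.

$(\mathbb S_2)$: $\langle\xi-\bar\xi,p\rangle\le M\|v-z\|_Z^\nu$ whenever $v\in V$ and $\xi\in\Xi\cap\partial\varphi(v)$.

**Theorem 3.2.** *Assume $(\mathbb S_1)$ and $(\mathbb S_2)$, and let $z\in W$ with $\|z\|_W\le M$.*

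(i) *With (3.6), (3.7), and $\kappa\sim\tau\sim\delta^\nu$, every solution of the convex problem (2.3) satisfies*

$$\mathcal E(a)+\|u(a,\xi)-z\|_V^2\le C\delta^\nu.$$

(ii) *For $\delta^2\le\kappa\le1$, every solution of the OLS problem (2.4) satisfies*

$$\mathcal E(a)\le C\big(\delta^2/\kappa+\kappa^\theta\big).$$

*For $\kappa=\delta^{2/(1+\theta)}$, we have $\mathcal E(a)\le C\delta^\nu$ and $\|u(a)-z\|_Z\le C\delta$.*

*Proof.* (i) Put $h=\delta^{1/(1+\theta)}$, $e=\hat z-z$, and $Q=\|e\|_Z+h\|e\|_V$. Comparing $\hat z$ with $z$ in (3.6) and using $(\mathbb C_3)$, we get

$$\|\hat z-z_\delta\|_Z^2+\alpha h^2\|e\|_V^2\le\delta^2-2h^2T(a^\circ,z,e)\le\delta^2+Ch^{1+\theta}Q.$$

Hence $Q^2\le C(\delta^2+\delta Q)$, and so $Q\le C\delta$. After enlarging $M$, (3.2) holds with $\eta=\delta/h=\delta^{\nu/2}$. Then $\varepsilon=(\varepsilon/\eta)^2=\delta^\nu$.

Taking $v=z$ in (3.7) shows that $\bar\xi\in\Xi_\delta$. By $(\mathbb S_2)$, the generators of $\Xi_\delta$ satisfy $\langle\xi-\bar\xi,p\rangle\le M(2\delta)^\nu$, and this inequality passes to the closed convex hull. Theorem 3.1 now applies.

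(ii) Put $e=u(a)-z$. Comparison with $\bar a$ gives

$$\tfrac14\|e\|_Z^2+\kappa\big(R(a)-R(\bar a)\big)\le\delta^2, \tag{3.8}$$

so $R(a)\le M+1$. By (2.2) and $(\mathbb C_3)$, $\|e\|_V^2\le C\|e\|_Z^\theta\|e\|_V^{1-\theta}$, that is, $\|e\|_V\le C\|e\|_Z^{\nu/2}$. With $v=u(a)$ and $\xi=\xi(a)$, the first term on the right of (3.1) vanishes. Therefore

$$\langle s^*,\bar a-a\rangle\le C\|e\|_Z^\theta\|e\|_V^{1-\theta}+M\|e\|_Z^\nu\le C\|e\|_Z^\nu.$$

This is a variational source condition of the kind introduced in [14], and the rest of the argument is standard. Since $2/(2-\nu)=1+\theta$, Young's inequality gives

$$\kappa\big(R(\bar a)-R(a)\big)\le\kappa\langle s^*,\bar a-a\rangle\le\tfrac18\|e\|_Z^2+C\kappa^{1+\theta}. \tag{3.9}$$

Adding the second inequality to (3.8) yields $\frac18\|e\|_Z^2+\kappa D_{R,s^*}(a,\bar a)\le\delta^2+C\kappa^{1+\theta}$. Together with (3.8) and (3.9), this proves the claims. □

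**Remark 3.2.** Let $Z=V$. For any $\varphi$, condition $(\mathbb S_2)$ holds for some $M$ if $\bar\xi\in\partial\varphi(z+tp)$ for some $t>0$. Indeed, monotonicity gives $t\langle\xi-\bar\xi,p\rangle\le\langle\xi-\bar\xi,v-z\rangle$, and $\Xi$ is bounded. For the zero obstacle problem, the next theorem also admits adjoint states that vanish more slowly than $z$ at the free boundary.

In the diffusion model, we distinguish two cases.

- (E) $\varphi=0$ and $G=\Omega$.
- (O) $\varphi$ is the indicator function of $\{v\ge0\}$, $F:=\|f\|_{L^\infty}<\infty$, and $\{z>0\}$ agrees up to a null set with an open set $G\subset\Omega$ with Lipschitz boundary. We take $\Xi=\{-\lambda:\lambda\in L^\infty(\Omega),\ 0\le\lambda\le F\}$.

Let $\varrho=\operatorname{dist}(\cdot,\partial G)$. Write $[v]=|v|$ if $Z=L^2(\Omega)$, and $[v]=(v^2+|\nabla v|^2)^{1/2}$ if $Z=V$.

**Theorem 3.3.** *In case (E) or (O), assume that $\nabla z\cdot\nabla p\in\partial R(\bar a)$ for some $p\in H_0^1(G)$.*

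(i) *Let $Z=L^2(\Omega)$. Suppose that $w=\nabla\cdot(\bar a\nabla p)\in L^2(G)$ and that $\nabla z,\nabla p\in L^q$ for some $2<q\le\infty$. In case (O), suppose also that $z\ge c\varrho^2$ a.e. in $G$ for some $c>0$. Then Theorem 3.2 applies with $\theta=\frac12-\frac1q$ and $W=W_\theta$. Both methods attain*

$$\mathcal E(a)=O\big(\delta^{(2q-4)/(3q-2)}\big),$$

*which is $O(\delta^{2/3})$ for $q=\infty$.*

(ii) *Let $Z=V$. In case (O), suppose that $z+|\nabla z|\ge c\varrho$ a.e. in $G$ for some $c>0$. Then Theorem 3.2 applies with $\theta=1$ and $W=V$, and both methods attain $\mathcal E(a)=O(\delta)$.*

*In case (O), the set (3.7) may be replaced by*

$$\Big\{-\lambda:\ 0\le\lambda\le F,\ \int_\Omega\lambda[z_\delta]^2\le F\delta^2\Big\}. \tag{3.10}$$

*Proof.* Case (E) follows from Lemma 2.1(ii) and Theorem 3.2, so we consider (O).

We first check that $\xi(A)\subset\Xi$. This is a form of the Lewy–Stampacchia inequality [21], and we include the short argument. Let $u=u(a)$ and $\lambda=-\xi(a)$, so that $\langle\lambda,v-u\rangle\ge0$ for all $v\ge0$. In particular, $\lambda\ge0$. For $0\le\psi\in C_c^\infty(\Omega)$ and $t>0$, the choice $v=(u-t\psi)^+$ gives

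$$\langle\lambda,\psi\rangle\le t^{-1}\langle\lambda,(t\psi-u)^+\rangle\le\int_{\{u<t\psi\}}a\nabla u\cdot\nabla\psi+F\int_\Omega\psi.$$

The first integral tends to zero with $t$, because $\nabla u=0$ a.e. on $\{u=0\}$. Thus $0\le\lambda\le F$. Consequently $\nabla\cdot(\bar a\nabla z)\in L^\infty(\Omega)$, and in (i) Lemma 2.1(ii) gives $z,p\in W_\theta$.

Next we show that $g:=|p|/[z]^\nu$ belongs to $L^{2/(2-\nu)}(G)$. We use Hardy's inequality on Lipschitz sets [19]: $\|y/\varrho\|_{L^q(G)}\le C\|\nabla y\|_{L^q(G)}$ for $y\in W^{1,q}(G)$ with zero trace and $1<q\le\infty$, the case $q=\infty$ being elementary.

In (ii), $\nu=1$ and $g\le C|p|/\varrho\in L^2(G)$. In (i), $\nu\le\frac23$ and $g\le C(|p|/\varrho)\varrho^{1-2\nu}$. If $\nu\le\frac12$, then $g\in L^2(G)$. If $\nu>\frac12$, then $q>6$ and $\varrho^{1-2\nu}\le C\varrho^{-1/3}\in L^2(G)$, so $g\in L^{3/2}(G)$. Since $2/(2-\nu)\le\frac32$ in (i), the claim follows.

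Hölder's inequality now gives, for $0\le\lambda\le F$,

$$\int_\Omega\lambda|p|=\int_G\lambda g[z]^\nu\le C\Big(\int_\Omega\lambda[z]^2\Big)^{\nu/2}. \tag{3.11}$$

If $-\lambda\in\Xi\cap\partial\varphi(v)$, then $\int\lambda v=0$, so $[v]=0$ a.e. on $\{\lambda>0\}$. Hence $\int\lambda[z]^2\le F\|v-z\|_Z^2$. Taking $v=z$ shows that $\bar\xi=0$ a.e. in $G$, and so $\langle\bar\xi,p\rangle=0$. Thus (3.11) proves $(\mathbb S_2)$.

Finally, the set (3.10) is convex and weak\* compact in $L^\infty(\Omega)$, hence closed and bounded in $V^*$. It contains $\bar\xi$, because $[z_\delta]=[z_\delta-z]$ a.e. where $\bar\xi\ne0$. Its elements satisfy $\int\lambda[z]^2\le4F\delta^2$, so (3.11) gives (3.3). □

**Remark 3.3.** In case (E), some $q>2$ is always admissible in (i). Indeed, $-\nabla\cdot(\bar a\nabla\,\cdot)$ maps $W_0^{1,q}(\Omega)$ isomorphically onto $W^{-1,q}(\Omega)$ for $q>2$ close to $2$, the range of $q$ depending only on $\Omega$, $c_1$, and $c_2$ [8]. For such $q$ we have $L^2\subset W^{-1,q}$. Thus the source condition with $w\in L^2(\Omega)$ alone gives a Hölder rate for $L^2$ data.

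## 4. Optimality of the Convergence Rates

Consider (1.1) on the unit ball of $\mathbb R^d$, with $f\equiv d$, $Z=L^2(\Omega)$, $c_1<1$, and $c_2>3$. Let $\mathcal K_M$ be the set of pairs $(\bar a,p)\in A\times V$ with $\nabla u(\bar a)\cdot\nabla p\in\partial R(\bar a)$ and

$$R(\bar a)+N(\nabla u(\bar a))+N(\nabla p)\le M.$$

By Lemma 2.1(i) and Theorem 3.2, both methods attain $\mathcal E(a)\le C\delta^{2/3}$ uniformly on $\mathcal K_M$. Let $\mathcal K_M^{\rm sm}$ be the subset on which $w=\nabla\cdot(\bar a\nabla p)$ belongs to $C^\infty(\bar\Omega)$ and $\|w\|_{L^\infty}\le M$.

**Theorem 4.1.** *Let $\mu\ge0$. There are $M,c>0$ such that, for every small $\delta>0$, there exist $(\bar a_1,p_1),(\bar a_2,p_2)\in\mathcal K_M^{\rm sm}$ with*

$$\|u(\bar a_1)-u(\bar a_2)\|_{L^2}\le\delta,\qquad\|u(\bar a_1)-u(\bar a_2)\|_V\ge c\delta^{1/3},$$

*and, for every $b\in A$,*

$$\max_i|R(b)-R(\bar a_i)|\ge c\delta^{2/3},\qquad\max_iD_{R,s_i^*}(b,\bar a_i)\ge c\mu\,\delta^{2/3}.$$

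*If $\mu=0$, there are other adjoint states $p_i$, with $(\bar a_i,p_i)\in\mathcal K_M$, for which*

$$\max_iD_{R,s_i^*}(b,\bar a_i)\ge c\,\delta^{2/3}\,\mathrm{TV}(b)\qquad\text{for every }b\in A.$$

The data $z_\delta=u(\bar a_1)$ are admissible for both coefficients, so these bounds apply to the output $b$ of any method. The factor $\mathrm{TV}(b)$ reflects the fact that constants have zero Bregman distance in the last statement.

**Theorem 4.2.** *Let $\mu\ge d-1$. There are $M,c>0$, a fixed pair $(\bar a,p)\in\mathcal K_M^{\rm sm}$, and data $z_\delta$ with $\|z_\delta-u(\bar a)\|_{L^2}\le\delta$ such that, for all sufficiently small $\delta$ and $\kappa$, every solution of (2.4) satisfies*

$$D_{R,s^*}(a,\bar a)\ge c\big(\delta^{2/3}+\kappa^{1/2}\big).$$

In view of Theorem 3.2(ii), the usual choice $\kappa\sim\delta$ gives exactly the order $\delta^{1/2}$ in this example.

Both proofs replace an interface by a thin layer with the same weighted harmonic mean, a device familiar from one-dimensional homogenization. Write $r=|x|$. Fix $r_0\in(0,1)$ and $t\in(1,3)$, and put $K=(d-1)/r_0$. For small $h\ge0$, define

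$$r_-^2=r_0^2-h\Big(\frac1t-\frac13\Big),\qquad r_+^2=r_0^2+h\Big(1-\frac1t\Big),\qquad a_h=\begin{cases}1,&r<r_-,\\ t,&r_-<r<r_+,\\ 3,&r>r_+.\end{cases}$$

Let $z_h=u(a_h)$.

**Lemma 4.1.** *There are $c,c_0,C_0>0$ such that, for small $h$,*

$$\|z_h-z_0\|_{L^2}\le C_0h^{3/2},\qquad\|z_h-z_0\|_V^2\ge ch,\qquad\|a_h-a_0\|_{L^2}^2\ge ch, \tag{4.1}$$

$$R(a_h)-R(a_0)=c_0\Big(K-\mu\frac{t+4}2\Big)h+O(h^2). \tag{4.2}$$

*Proof.* We have $a_h\nabla z_h=-x$, so $z_h(r)=\int_r^1s/a_h(s)\,ds$. The choice of $r_\pm$ gives

$$\int_{r_-}^{r_+}s\Big(\frac1{a_h}-\frac1{a_0}\Big)ds=0.$$

Thus $z_h-z_0$ vanishes outside the layer $r_-<r<r_+$ and is $O(h)$ inside it. The layer has volume comparable to $h$, and on it $|a_h-a_0|$ and $|z_h'-z_0'|$ are bounded below. This proves (4.1).

Let $\omega$ be the area of the unit sphere. Then $\mathrm{TV}(a_h)=\omega\big((t-1)r_-^{d-1}+(3-t)r_+^{d-1}\big)$, and

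$$\|a_h\|_{L^2}^2-\|a_0\|_{L^2}^2=\omega r_0^{d-1}\big((t^2-1)(r_0-r_-)+(t^2-9)(r_+-r_0)\big)+O(h^2).$$

Inserting $r_0-r_-=\frac{(3-t)h}{6tr_0}+O(h^2)$ and $r_+-r_0=\frac{(t-1)h}{2tr_0}+O(h^2)$ gives (4.2), with $c_0=\omega r_0^{d-2}(t-1)(3-t)/(3t)$. □

To construct adjoint states, let $\zeta:[0,1]\to[0,1]$ be Lipschitz, with $\zeta(0)=0$, $\zeta(r_\pm)=1$, and $\zeta=0$ near $1$. The field $X=\zeta(r)x/r$ is Lipschitz with compact support. It satisfies $-\int b\,\nabla\cdot X\le\mathrm{TV}(b)$ for all $b\in A$, with equality for $b=a_h$. Hence $s^*:=\mu a_h-\nabla\cdot X$ belongs to $\partial R(a_h)$, and

$$D_{R,s^*}(b,a_h)=\mathrm{TV}(b)+\int_\Omega b\,\nabla\cdot X+\frac\mu2\|b-a_h\|_{L^2}^2\ \ge\ \frac\mu2\|b-a_h\|_{L^2}^2. \tag{4.3}$$

If $s^*$ vanishes near the origin, we define the radial function $p$ by $p(1)=0$ and $p'=-a_hs^*/r$. Then

$$\nabla z_h\cdot\nabla p=s^*,\qquad w=\nabla\cdot(a_h\nabla p)=-\nabla\cdot\big(a_h^2s^*\,x/r^2\big). \tag{4.4}$$

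**Lemma 4.2.** *In each of the following cases, $\zeta$ can be chosen so that $(a_h,p)\in\mathcal K_M^{\rm sm}$, with $M$ independent of $h$:*

(a) *$t=2$, $K>4\mu$, and $h\ge0$ is small;*

(b) *$K>13\mu/4$ and $h=0$.*

*Proof.* Let $P(b,r)=\mu b^3-(d-1)b^2/r$. Put $\Gamma=P(2,\cdot)$ in case (a), and $\Gamma=\frac12(P(1,\cdot)+P(3,\cdot))$ in case (b). The values of $P(\cdot,r_0)$ at $1,2,3$ are $\mu-K$, $8\mu-4K$, and $27\mu-9K$. In both cases, therefore,

$$P(1,r)>\Gamma(r)>P(3,r)$$

on an open interval $I\ni r_0$ with $\bar I\subset(0,1)$. On $I$, set

$$\zeta_h(r)=1+r^{1-d}\int_{r_0}^rs^{d-1}\,\frac{P(a_h(s),s)-\Gamma(s)}{a_h(s)^2}\,ds.$$

The integrand is positive for $s<r_-$, zero in the layer, and negative for $s>r_+$. Hence $\zeta_h\le1$, with equality on $[r_-,r_+]$. After shrinking $I$, independently of $h$, we also have $\zeta_h\ge0$. Differentiation gives

$$\nabla\cdot(\zeta_h\,x/r)=r^{1-d}(r^{d-1}\zeta_h)'=\mu a_h-\Gamma/a_h^2.$$

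Choose smooth cutoff functions $\chi,\chi_0$ with values in $[0,1]$, independent of $h$. Let $\chi$ be supported in $I$ and equal to $1$ near $r_0$. Let $\chi_0$ be equal to $1$ near $0$ and supported to the left of $I$, in the region where $\mu r\le d$. Put

$$\zeta=\chi\zeta_h+\chi_0\,\mu r/d.$$

Near the origin, $\nabla\cdot X=\mu$, so $s^*=0$. On a fixed neighborhood of $r_0$, which contains the layer for small $h$, we have $a_h^2s^*=\Gamma$. Away from $r_0$, the coefficient $a_h$ is locally constant and $\zeta$ is smooth, with derivatives bounded independently of $h$. Thus $a_h^2s^*$ is smooth on $\bar\Omega$ with uniform bounds, and by (4.4) so is $w$. Finally, $\nabla z_h$ and $\nabla p$ are products of $1/a_h$ with uniformly smooth fields, so $N(\nabla z_h)+N(\nabla p)\le C$. □

*Proof of Theorem 4.1.* Take $t=2$, and take $r_0$ so small that $K>4\mu$. Put $h=(\delta/C_0)^{2/3}$, $\bar a_1=a_0$, and $\bar a_2=a_h$, with the adjoint states of Lemma 4.2(a). The assertions about the states follow from (4.1). Since $K>3\mu$, (4.2) gives $R(a_h)-R(a_0)\ge ch$, which proves the bound for $R$. By (4.3) and (4.1),

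$$\sum_iD_{R,s_i^*}(b,\bar a_i)\ge\frac\mu4\|a_h-a_0\|_{L^2}^2\ge c\mu h.$$

For $\mu=0$, use instead

$$\zeta^{(1)}=\chi\,(1-|r-r_0|),\qquad\zeta^{(2)}=\chi\,\big(1-\operatorname{dist}(r,\{r_-,r_+\})\big).$$

The corresponding subgradients vanish near the origin and are uniformly bounded in $\mathrm{BV}\cap L^\infty$. The resulting pairs therefore lie in $\mathcal K_M$, after enlarging $M$. By the triangle inequality,

$$0\le\zeta^{(1)}+\zeta^{(2)}\le2-\min_\pm|r_\pm-r_0|\le2-ch.$$

Adding the two identities (4.3) gives $\sum_iD_{R,s_i^*}(b,\bar a_i)\ge ch\,\mathrm{TV}(b)$. □

*Proof of Theorem 4.2.* Choose $r_0$ with $K=10\mu/3$, which is possible because $\mu\ge d-1$. Let $\bar a=a_0$ and $z=z_0$, with $p$ from Lemma 4.2(b). Take $t=14/5$. Then $K<\mu(t+4)/2$, so (4.2) gives

$$R(a_h)\le R(\bar a)-c_3h$$

for some $c_3>0$ and all small $h$. Let $h_\delta=(\delta/C_0)^{2/3}$, and take $u(a_{h_\delta})$ as the data $z_\delta$.

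Let $a$ solve (2.4), and put $e=u(a)-z$ and $\rho=\|u(a)-z_\delta\|_{L^2}$. Since $\nabla z$ is bounded, (2.2) gives $\|e\|_V\le C\|a-\bar a\|_{L^2}$. By (3.1) and the boundedness of $\nabla p$,

$$R(\bar a)-R(a)\le T(a,p,e)=-\int_\Omega we+T(a-\bar a,p,e)\le C(\rho+\delta)+C\|a-\bar a\|_{L^2}^2.$$

On the other hand, comparing $a$ with $a_h$ in (2.4) gives

$$R(\bar a)-R(a)\ge c_3h+\frac{\rho^2}{2\kappa}-\frac{\|u(a_h)-z_\delta\|_{L^2}^2}{2\kappa}.$$

Since $C\rho\le\rho^2/(2\kappa)+C^2\kappa/2$, we conclude that

$$C\|a-\bar a\|_{L^2}^2\ge c_3h-\frac{\|u(a_h)-z_\delta\|_{L^2}^2}{2\kappa}-C(\kappa+\delta).$$

Choose $h=\max\{h_\delta,\sqrt{c_3\kappa}/(2C_0)\}$. If $h=h_\delta$, the fraction vanishes. Otherwise (4.1) bounds it by $2C_0^2h^3/\kappa=c_3h/2$. For small $\delta$ and $\kappa$, we have $C(\kappa+\delta)\le c_3h/4$. Hence $\|a-\bar a\|_{L^2}^2\ge ch$, and (4.3) completes the proof. □

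The last example shows that, in the abstract setting, the exponent $\nu$ is optimal for every $\theta\in(0,1)$ and $(\mathbb S_2)$ cannot be omitted.

**Example 4.1.** Let $0<\theta<1$, $m_k=2^{-\theta k}$, $V=\ell^2$, $B=\ell^\infty$, and $A=[1,2]^{\mathbb N}$. Put

$$T(a,u,v)=\sum_ka_ku_kv_k,\qquad R(a)=\tfrac12\sum_km_k^2(a_k-1)^2.$$

Assumptions $(\mathbb C_1)$ and $(\mathbb C_2)$ hold with $\|a\|_L=\sum2^{-k}|a_k|$. Let $\bar a=(2,2,\dots)$ and $p=2m$. Define $(a^{(n)},p^{(n)})$ by changing the $n$th entries to $1$ and $0$, respectively. In both cases below, each pair satisfies $(\mathbb S_1)$. For every $b\in A$, the two Bregman distances add up to at least $m_n^2/4$.

(a) Let $\varphi=0$, $\|v\|_Z^2=\sum4^{-k}v_k^2$, and $|y|=\sup_k|y_k|/m_k$. Assumption $(\mathbb C_3)$ follows from

$$\sum_km_k|v_k|\le\sum_k2^{-\theta k}\min\{2^k\|v\|_Z,\|v\|_V\}\le C\|v\|_Z^\theta\|v\|_V^{1-\theta}.$$

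The states and adjoint states are bounded in $W$ uniformly in $n$. The two states differ in $Z$ by $\delta=2^{-(1+\theta)n-1}$, and $m_n^2=(2\delta)^\nu$. Thus no method has a uniform rate $o(\delta^\nu)$.

(b) Let $Z=W=V$, and let $\varphi$ be the indicator function of $\{v:v_k\le m_k/2+\delta_k\text{ for all }k\}$, where $0<\delta_k<m_k/2$. Then $u(a)_k=\min\{m_k/a_k,\ m_k/2+\delta_k\}$, and each adjoint state vanishes on the corresponding contact set. The two states differ by $\delta_n$, which may tend to zero arbitrarily fast. Thus $(\mathbb S_1)$ alone implies no uniform rate for variational inequalities.

## 5. Concluding Remarks

We extended the Bregman estimate of [10] to data in a weaker norm and, under a condition on the multipliers, to variational inequalities. The optimization problem remains convex and no smallness condition is needed. For $L^2$ data, the rate $\delta^{2/3}$ for $\mathcal E$ is optimal on the classes $\mathcal K_M$ and $\mathcal K_M^{\rm sm}$ for large $M$.

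Several questions remain. For pure total variation and smooth source elements, our lower bound concerns the error in the total variation, and we have not determined the best exponent for the Bregman distance alone. We also do not know whether the exponent in Theorem 3.3(i) is optimal for finite $q$. Finally, the discretization of $J_W$, for instance along the lines of [13], and a choice of parameters that does not use $\theta$ remain to be studied.
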